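# Minimax Rates for Persistence in a Linked Additive Model with Independent Covariates, from Weak Identification to the Unit Root

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a linked additive model the response is a geometrically weighted sum of values of one unknown function $\theta$, plus noise. Existing efficiency theory for the persistence parameter $\beta$ keeps the memory short and $\theta$ away from the constants. We remove both restrictions for the infinite-lag model with $1/2\le\beta\le1$. We assume independent, identically distributed covariates with a density bounded above and below on $[0,1]^d$, independent errors with four moments, Hölder smoothness $s\ge d/2$, and a stationary state, or a driftless one if $\beta=1$. We find the minimax rate for $\beta$, up to constants, as a function of the sample size, the distance to the unit root and the size of $\theta$. There are five regimes. For a signal of fixed size, the rate available with $\theta$ known can be attained if and only if $1-\beta$ is at least of order $n^{-s/(s+d)}$. Within $O(1/n)$ of the unit root the rate is $n^{-1-s/(s+d)}$, against $n^{-2}$ with $\theta$ known. Using histosplines we also construct an explicit confidence set for $\beta$ that is valid in finite samples for every $\theta$. When $\beta$ is sufficiently identified, this one set attains the rate in all five regimes up to a power of $\log\log n$.

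**Keywords:** Adaptive confidence set, Distributed lags, Histospline, Minimax rate, Semiparametric model, Unit root, Weak identification.

**Short Title:** Persistence in a Linked Additive Model

## 1 INTRODUCTION

A familiar principle of semiparametric regression is that a smooth unknown function does not slow the estimation of a finite-dimensional parameter. Carroll, Hall, Apanasovich and Lin (2004) considered models in which the function occurs at several arguments. One of their examples, taken from finance, is

$$Y_i=\sum_{j=1}^m\beta^{j-1}\theta(X_{ij})+\epsilon_i. \tag{1.1}$$

They showed that a histospline makes (1.1) easy to fit, and announced that the resulting estimator of $\beta$ is root-$n$ consistent and efficient. They also noted that $\beta$ is not identified when $\theta$ vanishes. Further theory for fixed $m$ is in Carroll, Härdle and Mammen (2002) and Lin and Carroll (2006). Linton and Mammen (2005) treat infinitely many lags with fixed, summable weights.

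However, the covariates in (1.1) are lags of one series, and interest often centers on high persistence and weak signals. We therefore study the version with all lags. One observes $(X_t,Y_t)$ for $1\le t\le n$, where

$$Y_t=S_t+\epsilon_t,\qquad S_t=\beta S_{t-1}+\theta(X_t),\qquad \tfrac12\le\beta\le1. \tag{1.2}$$

For $\beta<1$ we take $S_t=\sum_{j\ge0}\beta^j\theta(X_{t-j})$, and for $\beta=1$ we assume that there is no drift. The $X_t\in[0,1]^d$ are independent and identically distributed, and $\theta$ has smoothness $s\ge d/2$. Full conditions are in Section 4.3. In engineering, (1.2) is called a Hammerstein system (Greblicki and Pawlak, 2008).

Several literatures bear on this problem. For a linear autoregression the rate moves from $n^{-1/2}$ to $n^{-1}$ as the root approaches one (Phillips, 1987; Phillips and Magdalinos, 2007), and uniformly valid inference is possible (Mikusheva, 2007). Covariates that explain a fixed fraction of the innovations improve unit root tests by a constant factor (Hansen, 1995; Elliott and Jansson, 2003). Weak identification has been studied in parametric models (Andrews and Cheng, 2012) and with many instruments (Mikusheva and Sun, 2022). Rates for a regression function are known under dependent errors (Yang, 2001) and under small noise (DeVore et al., 2025). To our knowledge, none of this work gives the attainable accuracy for $\beta$ in (1.2).

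We determine that accuracy. Let $a\asymp1-\beta+1/n$, let $\tau$ be the standard deviation of $\theta(X_t)$, and put $\delta=n^{-s/(s+d)}$. Define

$$\Lambda(a,\tau)=\min\Big\{\frac{\tau^2}{a^2},\ \ \frac{\tau^4}{a^4}\big(1+na\tau^{d/s}\big),\ \ 1+\frac{\tau^2}{\delta^2}\Big\},\qquad r(a,\tau)=\Big\{\frac{a}{n\Lambda(a,\tau)}\Big\}^{1/2}. \tag{1.3}$$

The minimax rate is $\min\{a,r(a,\tau)\}$. The first term in $\Lambda$ is the one that applies when $\theta$ is known. The second reflects weak identification.

The third term shows that the principle above fails near the unit root, for every finite $s$. This differs from the usual failures, which require a rough nuisance function (Bickel and Ritov, 1988; Robins et al., 2009; Aronow and Lopatto, 2026). The reason can be seen in the identity

$$Y_t-\beta Y_{t-1}=\theta(X_t)+\epsilon_t-\beta\epsilon_{t-1}. \tag{1.4}$$

When $\beta$ is near one, the errors almost cancel in long sums of (1.4). The unresolved part of $\theta$ does not cancel, and it becomes the dominant noise. Our lower bound shows that no use of the covariates can remove it.

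Section 2 describes the method, Section 3 illustrates (1.3), and Section 4 states the theorems. Section 5 contains concluding remarks. Proofs are in the Appendix.

## 2 METHODOLOGY

### 2.1 Block Sums

A block of length $L\ge2$ is a run of times $t_0,\dots,t_0+L-1$. For $0\le t\le L$ let $w_t$ be proportional to $\min(t,L-t)$, with $\sum w_t^2=1$. For the $k$th block, a function $g$ and a trial value $b$, put

$$G_k(g)=\sum_{t=1}^{L-1}w_t\,g(X_{t_0+t}),\qquad R_k(b)=\sum_{t=1}^{L-1}w_t\,(Y_{t_0+t}-bY_{t_0+t-1}).$$

By (1.4),

$$R_k(\beta)=G_k(\theta)+\xi_k,\qquad \xi_k=\sum_{t=0}^{L-1}(w_t-\beta w_{t+1})\,\epsilon_{t_0+t}. \tag{2.1}$$

Thus $R_k(\beta)$ involves only the covariates and errors of its own block.

### 2.2 Histospline Pilots

Fix an integer $p\ge0$. The histosplines of level $j$ are the functions that are polynomials of degree at most $p$ on each of the $2^{jd}$ dyadic bins. Let $(\psi_{j\nu})_\nu$ be an orthonormal basis of this space in $L^2[0,1]^d$.

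Cut the first half of the sample into $T$ pairs of consecutive blocks of length $\ell$, discarding any remainder. Define

$$\widetilde G_k=\frac{G_{2k-1}-G_{2k}}{\sqrt2},\qquad \widetilde R_k=\frac{R_{2k-1}-R_{2k}}{\sqrt2},\qquad \Psi_{kj}=\sum_\nu\widetilde G_k(\psi_{j\nu})\,\psi_{j\nu}.$$

The *one-step pilot* is

$$\widehat g=T^{-1}\sum_{k=1}^T\widetilde R_k(1)\,\Psi_{kj}. \tag{2.2}$$

The *recursive pilot* $\widehat g_b$ is the last term $g_T$ of the sequence

$$g_0=0,\qquad g_k=g_{k-1}+\frac{A}{k+A^2}\big\{\widetilde R_k(b)-\widetilde G_k(g_{k-1})\big\}\Psi_{k,j_k}. \tag{2.3}$$

Here $A$ is a tuning constant, and $j_k$ is the largest $j$ with $2^{jd}\le1+k/A^2$. This is stochastic approximation on a growing sieve, in the spirit of Zhang and Simon (2022). Neither pilot requires matrix inversion, and $\widehat g_b$ is affine in $b$.

### 2.3 Tests and the Confidence Set

Cut the second half of the sample into blocks of length $L$. Arrange them in $M$ consecutive groups of three, or of four. Numbering the blocks within the $i$th group, define respectively

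$$U_i(g,b)=G_1(g)\{R_2(b)-R_3(b)\}+G_2(g)\{R_3(b)-R_1(b)\}+G_3(g)\{R_1(b)-R_2(b)\}, \tag{2.4}$$

$$U_i(b)=\{R_1(b)-R_3(b)\}\{R_2(b)-R_4(b)\}. \tag{2.5}$$

Statistic (2.4) is twice the signed area of the triangle with vertices $(G_k,R_k)$. If $g=\theta$ and $b=\beta$, the vertices are collinear apart from the small terms $\xi_k$. Statistic (2.5) ignores the covariates.

With either statistic, a value $b\in[\frac12,1]$ is *accepted at threshold $x$* if

$$\Big|\sum_iU_i\Big|\le x\Big(\sum_iU_i^2\Big)^{1/2}. \tag{2.6}$$

We use three families of tests:

- **(I)** statistic (2.4) with $g=\widehat g_{b^*}$, where $b^*=\max(b,1-2/L)$, indexed by $(L,\ell,A)$;
- **(II)** statistic (2.4) with the pilot (2.2) and $\ell=L$, indexed by $(L,2^j)$;
- **(III)** statistic (2.5), indexed by $L$.

Each index runs over the powers of two in $[2,n^2]$, and empty sums and averages are zero. This gives $N=O(\log^3n)$ tests. Put $x_n=\{2\log(2N/\alpha)\}^{1/2}$, and let $\mathcal C$ be the set of $b$ accepted by all the tests at threshold $x_n$. Computing $\mathcal C$ amounts to solving polynomial inequalities of degree at most four.

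Test inversion follows Anderson and Rubin (1949), and the split-sample instrument follows Angrist and Krueger (1995). The calibration of (2.6) by symmetry is that of Efron (1969).

## 3 EXAMPLES

Table 1 lists the five regimes in (1.3). They all meet at $a=\tau=\delta$.

| Regime | Range | Order of $r(a,\tau)$ |
|---|---|---|
| Regular | $a\ge\delta,\ \tau\ge(a/n)^{s/(2s+d)}$ | $a^{3/2}/(\tau n^{1/2})$ |
| Limited by smoothness | $a\le\delta\le\tau$ | $(\delta/\tau)(a/n)^{1/2}$ |
| Autoregressive | $a\le\tau\le\delta$ | $(a/n)^{1/2}$ |
| Weak, covariates used | $(na)^{-s/d}\le\tau\le(a/n)^{s/(2s+d)}$ | $a^2/(n\tau^{2+d/(2s)})$ |
| Weak, covariates not needed | $\tau\le\min\{a,(na)^{-s/d}\}$ | $a^{5/2}/(\tau^2n^{1/2})$ |

*Table 1: The minimax rate is the smaller of $a$ and the last column.*

Suppose first that $\tau$ is fixed, $d=1$ and $s=2$, the smoothness used by Carroll et al. (2004). Ignorance of $\theta$ costs nothing in rate until $1-\beta$ falls to order $n^{-2/3}$. This happens well outside the usual $1/n$ neighborhood of the unit root. Inside that neighborhood the rate is $n^{-5/3}$. It lies strictly between the autoregressive rate $n^{-1}$ and the rate $n^{-2}$ for known $\theta$.

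Suppose next that $a$ is fixed. Then $\beta$ can be estimated consistently exactly when $\tau\gg n^{-2s/(4s+d)}$. This is the signal detection boundary of Ingster (1993), and it lies below the usual rate $n^{-s/(2s+d)}$ for estimating $\theta$.

## 4 THEORETICAL PROPERTIES

### 4.1 The Minimax Rate

Write $\|g\|$ for the standard deviation of $g(X_1)$. Let $\mathcal P(a,\tau)$ be the set of models (1.2) that satisfy conditions (4.4)–(4.7) below, together with

$$a/2\le1-\beta+1/n\le a,\qquad \|\theta\|\ge\tau.$$

Constants may depend on $s$, $d$, $p$ and the density bound $f_0$. They never depend on $n$, $a$ or $\tau$.

**Theorem 4.1.** *There exist $c,\tau_0>0$, and for each $\eta>0$ there exist $C$ and $n_0$, such that the following holds for $n\ge n_0$, $2/n\le a\le1/2$ and $0<\tau\le\tau_0$. Some estimator, which may depend on $(a,\tau,\eta)$, satisfies*

$$\sup_{\mathcal P(a,\tau)}P\big[|\widehat\beta-\beta|>C\min\{a,r(a,\tau)\}\big]\le\eta. \tag{4.1}$$

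*Every estimator satisfies*

$$\sup_{\mathcal P(a,\tau)}P\big[|\widehat\beta-\beta|\ge c\min\{a,r(a,\tau)\}\big]\ge\tfrac14. \tag{4.2}$$

*Bound (4.2) holds even if the covariates are uniform, the errors are $\mathrm N(0,1)$, and all past covariates are observed. If the estimator is given $\theta$, then (4.1) and (4.2) hold with $\Lambda$ replaced by $\tau^2/a^2$.*

The theorem has no logarithmic gaps, and it covers the boundaries between regimes. It also limits confidence sets, since any point of a short confidence set is an accurate estimator.

### 4.2 Properties of the Confidence Set

The set $\mathcal C$ depends only on the data, the level $\alpha$ and the degree $p$.

**Theorem 4.2.** *Assume (1.2), with the pairs $(X_t,\epsilon_t)$, $t\ge1$, independent, identically distributed and independent of $S_0$. Then $P(\beta\in\mathcal C)\ge1-\alpha$ for every $n\ge2$ and every measurable $\theta$.*

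**Theorem 4.3.** *For each $\eta>0$ there are $C_0$ and $C$ such that the following holds for $n\ge n_0(\alpha,\eta)$. Assume (4.4)–(4.7), and put $\tau=\|\theta\|$ and $a=\max(1-\beta,\,C_0x_n^2/n)$. If $na\Lambda(a,\tau)\ge C_0x_n^2$, then with probability at least $1-\eta$,*

$$|b-\beta|\le C\,x_n\,r(a,\tau)\quad\text{for all } b\in\mathcal C. \tag{4.3}$$

Here $x_n^2\asymp\log\log n$, and the condition on $\Lambda$ says that $x_nr$ is small compared with $a$. So $\mathcal C$ adapts to persistence, signal strength and smoothness, at the cost of a power of $\log\log n$. For a fixed nonconstant $\theta$ and $\beta=1$, its diameter is $O_p(n^{-1-s/(s+d)}\log\log n)$.

Honest intervals often cannot adapt to a rate that depends on smoothness (Low, 1997). They can here because the error of the pilot adds variance to (2.4) but no bias, and the right side of (2.6) measures that variance.

### 4.3 Assumptions and Discussion

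Theorems 4.1 and 4.3 use the following conditions.

**(4.4)** The $X_t$, $t\in\mathbb Z$, are independent with a common unknown density $f$ on $[0,1]^d$, and $0<f_0\le f\le1/f_0$.

**(4.5)** The $\epsilon_t$ are independent, identically distributed and independent of the covariates, with $E\epsilon_t=0$ and $E\epsilon_t^4\le3$.

**(4.6)** $d/2\le s\le p+1$. The partial derivatives of $\theta$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by 1. Those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant 1.

**(4.7)** If $\beta<1$, then $S_t$ is the stationary solution of (1.2). If $\beta=1$, then $E\theta(X_1)=0$ and $S_0$ is any constant.

No smoothness of $f$ is needed. The condition $s\ge d/2$ prevents a small $\theta$ from being concentrated on a set that the sample rarely visits. Condition (4.7) excludes deterministic trends, which carry separate information about $\beta$.

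## 5 CONCLUDING REMARKS

The histospline method rests on replacing $\theta$ by finitely many parameters. For model (1.2) we have found when this is harmless for $\beta$, and how much is lost otherwise. Near the unit root the loss is unavoidable for any method, and histosplines applied to block sums attain the best rate that remains.

The results use the independence and exogeneity of the covariates. They do not cover volatility models in which the covariates are past returns and the errors are multiplicative. We have not found sharp constants, and we do not know whether the $\log\log n$ factors in Theorem 4.3 are necessary.

## Appendix: Technical Arguments

Write $\bar g=g-Eg(X_1)$ and $\langle g,u\rangle=\mathrm{cov}\{g(X_1),u(X_1)\}$. The Lebesgue $L^2$ norm is $\|\cdot\|_2$, the Euclidean norm is $|\cdot|$, and $\Pi_j$ is the $L^2$ projection on the histosplines of level $j$.

### A.1 Proof of Theorem 4.2

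Condition on the first half of the sample and take $b=\beta$. The pilot $g$ is then fixed. By (2.1), the pairs $(G_k(g),R_k(\beta))$ in the second half are independent and identically distributed. Exchanging blocks 1 and 3 of a group changes the sign of (2.4) and of (2.5). Hence the $U_i$ are independent and symmetric.

Hoeffding's inequality, applied conditionally on the $|U_i|$, shows that each test satisfies

$$P(\beta\text{ is not accepted at threshold }x)\le2e^{-x^2/2}. \tag{A.1}$$

Summing over the $N$ tests gives the theorem. ∎

### A.2 Moment Bounds

In Sections A.2–A.4 assume (4.4)–(4.7), with $\|\theta\|=\tau$ and $1-\beta\le a\le1/2$. Put $\sigma=\tau+a$ and $\Delta=\beta-b$.

Taylor's theorem gives $\|\theta-\Pi_j\theta\|_\infty\lesssim2^{-js}$. Also $\sum_\nu\psi_{j\nu}^2\lesssim2^{jd}$ pointwise. Thus $\|\bar\theta\|_\infty\lesssim2^{-js}+2^{jd/2}\tau$ for every $j\ge0$. Optimizing over $j$ and using $s\ge d/2$ and $\tau\le1$, we obtain

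$$\|\bar\theta\|_\infty^2\lesssim\tau^{4s/(2s+d)}\le\tau. \tag{A.2}$$

For square-summable sequences $q,q'$ and bounded functions $u,u'$, expansion of the product gives

$$E\Big[\Big\{\sum q_t\bar u(X_t)\Big\}^2\Big\{\sum q'_t\bar u'(X_t)\Big\}^2\Big]\le3|q|^2|q'|^2\|u\|^2\|u'\|^2+\Big(\sum q_t^2q_t'^2\Big)E(\bar u^2\bar u'^2)(X_1). \tag{A.3}$$

Suppose $\zeta$ is a linear form in the $\bar u(X_t)$, plus a centered variable independent of the covariates. Summing (A.3) over $u'=\psi_{j\nu}$ yields

$$E\big(\zeta^2\|\Psi_{kj}\|_2^2\big)\lesssim2^{jd}E\zeta^2. \tag{A.4}$$

Now consider blocks of any length $L\le2/a$. The coefficients in $\xi_k$ are $O(L^{-3/2})$, so $E\xi_k^4\lesssim L^{-4}$. Write

$$R_k(b)=R_k(\beta)+\Delta Q_k,\qquad Q_k=\sum_t w_tY_{t_0+t-1}.$$

Let $D_t=E\theta(X_1)-(1-\beta)S_t$. This vanishes if $\beta=1$, and otherwise equals $-(1-\beta)\sum_j\beta^j\bar\theta(X_{t-j})$. By (A.2) and (A.3),

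$$ED_t^2\le(1-\beta)\tau^2,\qquad ED_t^4\lesssim(1-\beta)^2\sigma^4. \tag{A.5}$$

For $t>t'$, iteration of (1.2) gives

$$S_t-S_{t'}=D_{t'}\sum_{0\le j<t-t'}\beta^j+\sum_{t'<u\le t}\beta^{t-u}\bar\theta(X_u).$$

Take a group of at most four consecutive blocks, and let $D$ be the value of $D_t$ just before it. For any two of its blocks,

$$Q_k-Q_l=\chi D+\sum_tq_t\bar\theta(X_t)+\xi',\qquad|\chi|\lesssim L^{3/2},\quad|q_t|\lesssim L^{1/2},\quad E\xi'^4\lesssim1. \tag{A.6}$$

The coefficients are deterministic, the sum runs over the group, and $\xi'$ is linear in the errors of the group. In particular $E(Q_k-Q_l)^2\lesssim1+\tau^2L^2$.

### A.3 The Pilots

We use the identities $\int\Psi_{kj}u=\widetilde G_k(\Pi_ju)$ and $E\widetilde G_k(u)\widetilde G_k(u')=\langle u,u'\rangle$. The first implies $\int\Psi_{kj}=0$.

**Lemma A.1.** *Let $A$ be a sufficiently large constant, let $n$ be large, and let $\ell\le\min(1/a,1/\delta)$. Then $\widehat g_b=\widehat g_\beta+(\beta-b)\dot g$, where*

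$$E\|\widehat g_\beta-\theta\|^2\lesssim\ell^{-2},\qquad E\|\dot g\|^2\lesssim1+\tau^2\ell^2.$$

*Proof.* Run (2.3) with responses $\widetilde G_k(\vartheta)+\zeta_k$, where $E\zeta_k^2\le\varsigma^2$. By linearity, two choices suffice:

- For $\widehat g_\beta$, take $\vartheta=\theta-\int\theta$ and $\zeta_k=(\xi_{2k-1}-\xi_{2k})/\sqrt2$, so that $\varsigma\lesssim1/\ell$.
- For $\dot g$, take $\vartheta=0$ and $\zeta_k=(Q_{2k-1}-Q_{2k})/\sqrt2$, so that $\varsigma\lesssim1+\tau\ell$.

Put $u=g_{k-1}-\vartheta$, $j=j_k$ and $\gamma=A/(k+A^2)$. Then

$$\|g_k-\vartheta\|_2^2=\|u\|_2^2+2\gamma\{\zeta_k-\widetilde G_k(u)\}\widetilde G_k(\Pi_ju)+\gamma^2\{\zeta_k-\widetilde G_k(u)\}^2\|\Psi_{kj}\|_2^2.$$

The function $u$ is independent of the covariates in pair $k$. Since $\int u=0$, we have $f_0\|u\|_2^2\le\|u\|^2\le\|u\|_2^2/f_0$. Since the histospline spaces are nested, $\|u-\Pi_ju\|_\infty\lesssim2^{-js}$.

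Write $e_k=E\|g_k-\vartheta\|_2^2$. The Cauchy–Schwarz inequality and (A.4) give

$$e_k\le(1-2f_0\gamma)e_{k-1}+C\gamma(2^{-js}+\varsigma)e_{k-1}^{1/2}+C\gamma^22^{jd}(e_{k-1}+\varsigma^2),$$

with $C$ independent of $A$. Now $\gamma2^{jd}\le1/A$. Fix $A$ large, and put $z=k+A^2$ and $\mu=2s/d\ge1$. Then

$$e_k\le(1-f_0A/z)\,e_{k-1}+(C'/z)(z^{-\mu}+\varsigma^2).$$

If $f_0A\ge2\mu$, then $(1-f_0A/z)(z-1)^{-\mu}\le(1-\mu/z)z^{-\mu}$. Induction gives $e_k\lesssim z^{-\mu}+\varsigma^2$. Finally, $T\asymp n/\ell$ and $\ell\le1/\delta$ imply $T^{-\mu}\lesssim\ell^{-2}$. ∎

**Lemma A.2.** *Suppose that $\tau\lesssim a$, $na\ge32$ and $1/a\le\ell\le2/a$. Choose $j$ so that $2^{-js}$ is a sufficiently small multiple of $\tau$, to within a factor $2^s$. Then the pilot (2.2) satisfies*

$$E\langle\widehat g,\theta\rangle\gtrsim\tau^2,\qquad\mathrm{var}\langle\widehat g,\theta\rangle\lesssim\tau^2a/n,\qquad E\|\widehat g\|^2\lesssim\tau^2+\tau^{-d/s}a/n.$$

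*Proof.* Write $\widetilde G_k(u)=\sum v_tu(X_t)$, where $|v|=1$ and $\sum v_t=0$. Put $y_t=\sum_{u\le t}\beta^{t-u}v_u$ and $(\nabla y)_t=y_t-y_{t-1}$. The sequence $y$ is square-summable, also when $\beta=1$. Given everything before pair $k$, the mean of $\widetilde R_k(1)\widetilde G_k(u)$ is $\lambda\langle\theta,u\rangle$, where

$$\lambda=v\cdot\nabla y=\tfrac12(1+\beta)|\nabla y|^2.$$

The last equality follows from $v_t=y_t-\beta y_{t-1}$, and it implies $\lambda\le2$.

Let $V$ be the sequence of partial sums of $v$, so that $|V|\lesssim\ell$. Summation by parts gives

$$1=|v|^2=\{v-(1-\beta)V\}\cdot\nabla y\lesssim|\nabla y|.$$

Hence $\lambda\asymp1$.

It follows that the summands in (2.2), minus $\lambda g^*$, are martingale differences, where $g^*=\Pi_j(f\bar\theta)$. Clearly $\|g^*\|_2\lesssim\tau$. By the choice of $j$,

$$\int g^*\bar\theta=\int f\bar\theta\,\Pi_j\bar\theta\ge\tau^2/2.$$

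So $\|g^*\|_2\asymp\tau$, and $E\langle\widehat g,\theta\rangle=\lambda\|g^*\|_2^2\asymp\tau^2$.

By (2.1), (A.5) and (A.6), $E\widetilde R_k(1)^2\lesssim a^2$. The coefficients in $\widetilde R_k(1)$ of the $\bar\theta(X_t)$ in pair $k$ are $O(a^{1/2})$. Hence (A.2) and (A.3) give $E\{\widetilde R_k(1)\widetilde G_k(g^*)\}^2\lesssim\tau^2a^2$.

Now $\langle\widehat g,\theta\rangle=T^{-1}\sum\widetilde R_k(1)\widetilde G_k(g^*)$ and $T\asymp na$, which gives the variance bound. The last bound follows from (A.4) and $2^{jd}\asymp\tau^{-d/s}$. ∎

### A.4 Proofs of (4.1) and Theorem 4.3

**Proposition A.3.** *For each $\eta>0$ there are $C_0\ge32$ and $C$ such that the following holds for large $n$. Let $x\ge1$, $a\le1/2$ and $0<\tau\le1$ satisfy $na\Lambda(a,\tau)\ge C_0x^2$. One of the tests can be chosen from $(n,a,\tau)$ so that, whenever (4.4)–(4.7) hold with*

$$\|\theta\|\ge\tau,\qquad a/4\le\max(1-\beta,\,C_0x^2/n)\le a,$$

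*with probability at least $1-\eta$ every $b$ accepted at threshold $x$ satisfies $|b-\beta|\le Cx\,r(a,\tau)$.*

*Proof.* The tests are invariant under rescaling of $Y$, and multiplication by $\tau/\|\theta\|$ preserves the conditions. So assume $\|\theta\|=\tau$.

Let $L$ be the power of two in $[1/a,2/a)$. Then $M\asymp na\ge C_0x^2$ and $\beta^L\ge1/16$. Therefore

$$\kappa=\sum_{t,u=1}^{L-1}w_tw_u\,\beta^{L+u-t-1}\asymp L.$$

Below, bounds on random quantities hold on an event of probability at least $1-\eta$, obtained from finitely many uses of Markov's inequality. Their constants depend on $\eta$, but not on $x$ or $C_0$.

*The area statistic.* Write $U_i(g,b)=U_i(g,\beta)+\Delta V_i(g)$, where $V_i$ is (2.4) with $Q$ in place of $R$. Define the seminorms

$$N_0(g)=\Big|\sum U_i(g,\beta)\Big|+\Big\{\sum U_i(g,\beta)^2\Big\}^{1/2},$$

$$N_1(g)=\Big|\sum V_i(g)-M\kappa(2-\beta^L)\langle g,\theta\rangle\Big|+\Big\{\sum V_i(g)^2\Big\}^{1/2}.$$

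If $b$ is accepted with pilot $g$, then (2.6) and the triangle inequality give

$$|\Delta|\,ML\,|\langle g,\theta\rangle|\lesssim x\{N_0(g)+|\Delta|N_1(g)\}. \tag{A.7}$$

Let $g$ be determined by the first half of the sample. Expression (2.4) is an alternating form in $(G,R)$, it is unchanged by centering, and it multiplies only different blocks. So in its $G(\theta)$ part we may replace $g$ by $g-\theta$. The $U_i(g,\beta)$ are conditionally independent and centered. Their second moments therefore give

$$N_0(g)\lesssim M^{1/2}\big\{\tau\min(\|g\|,\|g-\theta\|)+a\|g\|\big\}. \tag{A.8}$$

Given everything before the group, the covariance of $G_k(g)$ and $Q_l$ is $\kappa\beta^{(l-k-1)L}\langle g,\theta\rangle$ for $l>k$, and zero for $l<k$. So $V_i(g)$ has conditional mean $\kappa(2-\beta^L)\langle g,\theta\rangle$. By (A.2), (A.3) and (A.6), its conditional second moment is at most a multiple of $\|g\|^2(L^3D^2+L^2\sigma^2)$. The martingale property and (A.5) give

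$$N_1(g)\lesssim M^{1/2}L\sigma\|g\|. \tag{A.9}$$

We distinguish three cases, using a constant $C_1$ chosen in the first.

*Case I: $\tau\ge C_1(a+\delta)$.* Use test (I), with $A$ as in Lemma A.1 and $\ell$ the largest power of two not exceeding $c_1/(a+\delta)$. Note that $|\beta-b^*|\le\min(|\Delta|,2a)$.

Choose $c_1$ small and then $C_1$ large. Then $2\le\ell\le L$ and $\tau\ell\ge1$. Lemma A.1 gives

$$\|\widehat g_\beta-\theta\|\le C/\ell\le\tau/4,\qquad\|\dot g\|\le C\tau\ell\le\tau/(8a).$$

Hence $\langle\widehat g_{b^*},\theta\rangle\ge\tau^2/2$ for all $b$. Apply (A.8) and (A.9) to the two functions $\widehat g_\beta$ and $\dot g$. By (A.7), every accepted $b$ satisfies

$$|\Delta|ML\tau^2\lesssim xM^{1/2}\big(\tau/\ell+|\Delta|L\tau^2\big).$$

For large $C_0$ the last term is absorbed on the left. Thus $|\Delta|\lesssim x(a+\delta)\tau^{-1}(a/n)^{1/2}$. This suffices, because here $\Lambda\lesssim\tau^2/(a+\delta)^2$.

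*Case II: $\tau<C_1(a+\delta)$, $a\ge\delta$ and $na\tau^{d/s}\ge1$.* Now $\sigma\asymp a$. Use test (II), with $j$ as in Lemma A.2. Since $n\tau^2/a\ge na\Lambda\ge C_0$, that lemma gives $\langle\widehat g,\theta\rangle\gtrsim\tau^2$ and

$$\frac{a^2\|\widehat g\|^2}{\tau^4}\lesssim\frac{a^2}{\tau^2}+\frac{a^3}{n\tau^{4+d/s}}\lesssim\frac1\Lambda.$$

Then (A.7)–(A.9) give $|\Delta|\lesssim x(na\Lambda)^{-1/2}(a+|\Delta|)$. For large $C_0$ this implies $|\Delta|\lesssim xr$.

*Case III: all remaining values.* If $a<\delta$, then $\tau\lesssim\delta$ and $na\tau^{d/s}\lesssim n\delta^{1+d/s}=1$. Otherwise $\tau\lesssim a$ and $na\tau^{d/s}<1$. In both situations $\Lambda\lesssim\tau^4/\sigma^4$. Use test (III).

For $\beta<1$, the autocovariance of $S_t-bS_{t-1}$ at lag $j\ge1$ is $\tau^2\beta^{j-1}\Delta(1-b\beta)/(1-\beta^2)$. Different blocks share no errors. Hence

$$EU_i(b)=\mathrm{cov}(R_1,R_2)-\mathrm{cov}(R_1,R_4)=\tau^2\kappa\,\Delta(1-b\beta)\sum_{j=0}^{L-1}\beta^{2j}. \tag{A.10}$$

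The increments of $S_t$ converge in mean square as $\beta\uparrow1$, so the final expression also holds at $\beta=1$.

Write $U_i(b)=\sum_{k=0}^2\Delta^kU_{ik}$. By (A.2), (A.3), (A.5) and (A.6), $EU_{ik}^2\lesssim\sigma^4L^{2k}$. Given everything before the group, $U_{i0}$ and $U_{i1}$ have constant means. The conditional mean of $U_{i2}$ is a constant plus $\chi\chi'D^2$, with $|\chi\chi'|\lesssim L^3$.

Since $\mathrm{cov}(D_t^2,D_{t+j}^2)=\beta^{2j}\mathrm{var}(D_t^2)$, for $\beta<1$ the sum of $D^2$ over the groups has variance at most a multiple of

$$M(1-\beta)^2\sigma^4/(1-\beta^{8L})\lesssim M\sigma^4/L^2.$$

For $\beta=1$ that sum is zero. So $\mathrm{var}(\sum_iU_{ik})\lesssim M\sigma^4L^{2k}$ for each $k$.

Put $z=L|\Delta|$, and note that $1-b\beta\ge\max(|\Delta|,1-\beta)$. By (A.10), every accepted $b$ satisfies

$$z\max\{z,L(1-\beta)\}\lesssim\frac{x\sigma^2}{\tau^2M^{1/2}}(1+z)^2\lesssim x(na\Lambda)^{-1/2}(1+z)^2.$$

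For large $C_0$ this forces $z\le1$. If $1-\beta\ge a/4$, it then gives $|\Delta|\lesssim xr$. If not, then $na\le4C_0x^2$. Since $\Lambda\lesssim1$, we get $|\Delta|\le a\lesssim C_0^{1/2}xr$. ∎

Theorem 4.3 is the proposition with $x=x_n$.

To prove (4.1), fix $x\ge1$ with $2e^{-x^2/2}\le\eta/2$. Use the proposition with $\eta/2$ and $a'=\max(a,C_0x^2/n)$. Then $a'\asymp a$ and $r(a',\tau)\asymp r(a,\tau)$, and the condition on $\beta$ holds throughout $\mathcal P(a,\tau)$.

If $na'\Lambda(a',\tau)<C_0x^2$, then $r\gtrsim a$, and $\widehat\beta=1$ suffices. Otherwise $r\lesssim a$. Let $\widehat\beta$ be the largest value accepted by the chosen test, or 1 if there is none. Then (A.1) and the proposition give (4.1).

If $\theta$ is known, use (2.4) with $g=\theta$. Now (A.7)–(A.9) read

$$|\Delta|ML\tau^2\lesssim xM^{1/2}\tau(a+|\Delta|L\sigma).$$

When $na\min(1,\tau^2/a^2)\ge C_0x^2$, this gives $|\Delta|\lesssim xa^{3/2}/(\tau n^{1/2})$. The argument is completed as above. ∎

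### A.5 Proof of (4.2)

Take uniform covariates and $\mathrm N(0,1)$ errors, and reveal all past covariates. The permitted values of $\beta$ include an interval $\mathcal J$, of length at least $a/4$, on which $a/4\le1-\beta\le a$.

Given a prior for $\theta$, let $I(\beta)$ be the Fisher information of the resulting mixture. Let $\Lambda_1,\Lambda_2,\Lambda_3$ be the three terms in (1.3). For each $i$ we find a prior that puts mass at least $0.9$ on the permitted functions and satisfies

$$I(\beta)\lesssim(n/a)\Lambda_i\quad\text{on }\mathcal J. \tag{A.11}$$

This proves (4.2). Indeed, the total variation distance between the mixtures at $\beta$ and $\beta'$ is at most $\frac12|\beta-\beta'|\sup I^{1/2}$. For the smallest $\Lambda_i$, it is below $1/5$ when $|\beta-\beta'|$ is a small multiple of $\min(a,r)$. Conditioning the prior on the permitted functions raises it to at most $2/5$. Every test between the two mixtures then has an error probability of at least $3/10$.

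*Notation.* Let $W=(\beta^{t-u}1_{u\le t})$, with $1\le t\le n$ and $u\le n$, and let $W'=\partial W/\partial\beta$. In the operator and Frobenius norms,

$$\|W\|_{\rm op}\lesssim1/a,\qquad\|W\|_F^2\lesssim n/a,\qquad\|W'\|_F^2\lesssim n/a^3.$$

Let $\theta_0$ be $\tau$ times a fixed smooth function with mean zero and variance one, supported in $\{x_1<1/2\}$.

Cut $\{x_1>1/2\}$ into $K$ equal dyadic cubes. On cube $\nu$ let $\varphi_\nu$ be a rescaled copy of a fixed smooth bump, bounded by 1 and odd about the center of the cube. The vector $\varphi=(\varphi_\nu)$ has $|\varphi|\le1$ and $E\varphi(X_1)=0$. Its covariance is a scalar of order $1/K$ times the identity.

Let $\omega_1,\dots,\omega_K$ be independent with density $\rho(u)=\cos^2(\pi u/2)$ on $[-1,1]$. Put $H=c_2K^{-s/d}$. For small $c_2$ and $\tau_0$, both $H\omega\cdot\varphi$ and $\theta_0+H\omega\cdot\varphi$ satisfy (4.6).

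**First prior.** Take $\theta=\theta_0$. Then $I=\tau^2\|W'\|_F^2\lesssim(n/a)\Lambda_1$. This also gives the lower bound for known $\theta$.

**Second prior.** Take $\theta=H\omega\cdot\varphi$. Choose $K\asymp\tau^{-d/s}$ so that $H/\tau$ is bounded and sufficiently large. For small $\tau_0$, the law of large numbers gives $\|\theta\|\ge\tau$ with probability at least $0.9$.

Let $\Phi$ have rows $\varphi(X_t)$. Then $Y=B\omega+\epsilon$, where $B=HW\Phi$. Put $B'=HW'\Phi$.

The Stein (1986) kernel $k(u)=\int_u^1z\rho(z)\,dz/\rho(u)$ lies in $[0,1]$ and satisfies $E\omega_1F(\omega_1)=Ek(\omega_1)F'(\omega_1)$. Put $\Omega=\mathrm{diag}\{k(\omega_\nu)\}$ and $J=B'\Omega B^{\rm T}$. Integrate by parts once in $\omega$ and twice in $\epsilon$. For smooth compactly supported $F$, given the covariates,

$$\partial_\beta EF(Y)=E\,\mathrm{tr}\{J\nabla^2F(Y)\}=E\big\{F(Y)(\epsilon^{\rm T}J\epsilon-\mathrm{tr}\,J)\big\}.$$

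So the score is the conditional mean of $\epsilon^{\rm T}J\epsilon-\mathrm{tr}\,J$ given the data, and $I\le2E\|J\|_F^2$.

The diagonal entries of $\Phi\Omega\Phi^{\rm T}$ are bounded by 1. Given $\omega$, its off-diagonal entries are centered, have variance $O(1/K)$, and are uncorrelated for distinct unordered pairs. Hence

$$I\lesssim H^4\|W'\|_F^2\big(\|W\|_{\rm op}^2+\|W\|_F^2/K\big)\lesssim(n/a)\Lambda_2.$$

**Third prior.** If $a>\min(\tau,\delta)$, then $\Lambda_3\ge\Lambda_1$ and the first prior suffices. Otherwise put

$$\ell=\lfloor1/\min(\tau,\delta)\rfloor\le1/a,\qquad T=\lceil n/\ell\rceil.$$

We may enlarge the sample to $T\ell\le2n$. Since $\ell^{1+d/s}\gtrsim n$, we can choose $K\asymp\ell^{d/s}$ with $K\ge2T$. Then $H\asymp1/\ell\lesssim\tau$.

Take $\theta=\theta_0+H\omega\cdot\varphi$, so that $\tau\le\|\theta\|\lesssim\tau$. As $\tau^2\ell^2\asymp\Lambda_3$, we must show that

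$$I\lesssim n\tau^2\ell^2/a. \tag{A.12}$$

The idea is to move $\omega$ together with $\beta$, so as to cancel the main effect of $\beta$ at the end of every block.

*Step 1: an information inequality.* Let $h\in\mathbb R^K$ be affine in $\omega$, with coefficients depending on $\beta$ and the covariates. Put $\dot S_t=(\partial_\beta+h\cdot\nabla_\omega)S_t$.

The joint density $\boldsymbol\rho$ of $\omega$ vanishes on the boundary of the cube. Integration by parts, as in Gill and Levit (1995), shows that the score is the conditional mean of

$$\sum_t\epsilon_t\dot S_t+\mathrm{div}(\boldsymbol\rho h)/\boldsymbol\rho$$

given the data. Write $h=h_0+J\omega$ and $\lambda_\nu=(\rho'/\rho)(\omega_\nu)$. The divergence term equals

$$h_0\cdot\lambda+\sum_{\nu\ne\nu'}J_{\nu\nu'}\lambda_\nu\omega_{\nu'}+\sum_\nu J_{\nu\nu}(\lambda_\nu\omega_\nu+1).$$

The variables $\lambda_\nu$, $\omega_\nu$ and $\lambda_\nu\omega_\nu+1$ are centered with finite variance. So this term has second moment over $\omega$ at most a multiple of $|h_0|^2+\|J\|_F^2\asymp E_\omega|h|^2$. Therefore

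$$I\lesssim\sum_{t\ge1}E\dot S_t^2+E|h|^2. \tag{A.13}$$

*Step 2: dual vectors.* Let block 0 be $\{t\le0\}$, and let block $k$ be $\{(k-1)\ell<t\le k\ell\}$ for $1\le k\le T$. Put $\ell_0=1/a$, and $\ell_k=\ell$ for $k\ge1$. Define

$$z_t=\sum_u\beta^{t-u}\varphi(X_u),\qquad m_k=z_{k\ell},$$

where the sum runs over $u\le t$ in the block of $t$. The $m_k$ are independent and centered. The covariance of $m_k$ is a scalar of order $\ell_k/K$ times the identity.

Let $m_k^\perp$ be the component of $m_k$ orthogonal to all the other $m_j$. Given the other blocks, $Z=|m_k^\perp|$ is the supremum of $e\cdot m_k$ over unit vectors $e$ in a subspace of dimension at least $K/2$. Thus $EZ^2\asymp\ell_k$.

We use the following result of Klein and Rio (2005). Suppose $Z$ is a supremum of sums of independent centered variables bounded by 1. Let $v$ be $2EZ$ plus the supremum of the variances of the sums. Then $\mathrm{var}\,Z\le v$, and for $y>0$,

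$$P(Z\le EZ-y)\le\exp\{-y^2/(2v+2y)\}.$$

For block 0 we apply this to finite sums and pass to the limit.

Here $v\lesssim\ell_k/K+\ell_k^{1/2}$, and both $K$ and $\ell_k$ exceed a positive power of $n$. Hence $EZ\asymp\ell_k^{1/2}$. For a small $c_3$, the event

$$\mathcal E=\{|m_k^\perp|^2\ge c_3\ell_k\text{ for }0\le k\le T\}$$

has $P(\mathcal E^c)\lesssim n^{-5}$.

Off $\mathcal E$ take $h=0$. There $|\dot S_t|\lesssim a^{-2}\le n^2$, so the contribution to (A.13) is $O(1)$. On $\mathcal E$ put $m_k^*=m_k^\perp/|m_k^\perp|^2$, so that $m_j\cdot m_k^*=1_{j=k}$, and take

$$h=-\frac1H\sum_{k=0}^Ty_km_k^*,\qquad y_0=\partial_\beta S_0,\qquad y_k=\ell\beta^{\ell-1}S_{(k-1)\ell}\quad(k\ge1).$$

We have $Ey_0^2\lesssim\tau^2/a^3$ and $Ey_k^2\lesssim\ell^2\tau^2/a$. Therefore

$$\sum_kEy_k^2/\ell_k\lesssim n\tau^2/a. \tag{A.14}$$

*Step 3: the size of $h$.* For $k\ge1$, reflect each covariate of block $k$ that lies in one of the cubes through the center of that cube. This preserves the law of the covariates, the event $\mathcal E$ and every matrix $z_tz_t^{\rm T}$. It changes the sign of $y_km_k^*$, and it leaves $y_jm_j^*$ unchanged for $j<k$.

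All cross terms in $E|h|^2$ and $E(h\cdot z_t)^2$ therefore vanish. By (A.14),

$$E|h|^2\lesssim H^{-2}\sum_kEy_k^2/\ell_k\lesssim n\tau^2\ell^2/a. \tag{A.15}$$

We claim also that, for each $k$,

$$\sum_{t\ge1}E\{y_k^2(z_t\cdot m_k^*)^21_{\mathcal E}\}\lesssim\ell^2Ey_k^2/\ell_k. \tag{A.16}$$

Suppose $k\ge1$, so that $y_k$ is independent of block $k$. For $t$ in that block, $(z_t\cdot m_k^*)^2\lesssim|z_t|^2/\ell$ on $\mathcal E$, and $E|z_t|^2\le\ell$. These times contribute $O(\ell Ey_k^2)$.

For any other $t$, use $|m_k^\perp|^4\gtrsim\ell^2$ and average over block $k$. This bounds the summand by a multiple of $E(y_k^2|z_t|^2)/(K\ell)$. Summing (A.3) over the coordinates of $\varphi$, given $\omega$, yields $E(y_k^2|z_t|^2)\lesssim\ell Ey_k^2$. Since $n/K\lesssim\ell$, (A.16) follows.

For $k=0$, apply (A.3) within block 0, using $|\theta|\le H\lesssim\tau$ on the cubes. For a fixed vector $e$ this gives

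$$E\{y_0^2(e\cdot m_0)^2\}\lesssim(\ell_0/K)|e|^2Ey_0^2.$$

Take $e$ to be the component of $z_t$ orthogonal to $m_1,\dots,m_T$. Each summand in (A.16) is then at most a multiple of $\ell Ey_0^2/(K\ell_0)$, and (A.16) again follows.

Combining (A.14) and (A.16),

$$\sum_{t\ge1}E(Hh\cdot z_t)^2\lesssim n\tau^2\ell^2/a. \tag{A.17}$$

*Step 4: the size of $\dot S$.* Work on $\mathcal E$. First, $\dot S_0=y_0+Hh\cdot m_0=0$. For $t=t'+i$, with $t'=(k-1)\ell$ and $1\le i\le\ell$, differentiation of (1.2) gives

$$\dot S_t=\beta^i\dot S_{t'}+i\beta^{i-1}S_{t'}+Hh\cdot z_t+e_t,\qquad e_t=\sum_{t'<u\le t}(t-u)\beta^{t-u-1}\theta(X_u). \tag{A.18}$$

When $i=\ell$, the two middle terms cancel by the choice of $h$. Hence

$$\dot S_{k\ell}=\sum_{j=1}^k\beta^{(k-j)\ell}e_{j\ell}.$$

Given $\omega$, the $e_{j\ell}$ are independent and centered, and $Ee_t^2\lesssim\tau^2\ell^3$. Since $1-\beta^{2\ell}\gtrsim a\ell$, we obtain $E(\dot S_{k\ell}^21_{\mathcal E})\lesssim\tau^2\ell^2/a$.

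The same bound holds for the second and fourth terms of (A.18), because $ES_{t'}^2\lesssim\tau^2/a$ and $\ell\le1/a$. The third term is controlled by (A.17). Thus $\sum_tE\dot S_t^2\lesssim n\tau^2\ell^2/a$.

With (A.13) and (A.15), this proves (A.12). That establishes (A.11) for $i=3$ and completes the proof of Theorem 4.1. ∎
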